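# The Exact Downlink Rate for Cloud-Aided $H_\infty$ Filtering and Control of Large Fleets of Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the data rate that a cloud must supply so that on-board filters or controllers attain a prescribed $H_\infty$ level. The plant is an arbitrary discrete-time linear system. The cloud receives the on-board measurements, has partial information of its own, such as delayed or previewed road data, and replies within one sampling period. Codes have variable length, and error and rate are each given an arbitrarily small allowance $\delta$. For a large fleet with one link and one energy criterion, the least rate per vehicle over all deterministic causal schemes is the infimum of half the logarithm of a cross-ratio of four matrices, subject to bounded-real inequalities. No rank or detectability assumption is needed. Two linear filters and a quantizer approach this rate. For a single plant of order $n$, the formula is accurate up to an additive term of order $n\log\log(1/\delta)$.

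## 1 Introduction

A cloud database can give a vehicle information that its sensors lack. Li, Kolmanovsky, Atkins, Lu and Filev [1] combine delayed road data with on-board suspension measurements in a Vehicle-to-Cloud-to-Vehicle (V2C2V) architecture. They derive linear matrix inequalities (LMIs) sufficient for an $H_\infty$ level $\gamma$, and note that the road could be sent ahead of time given enough bandwidth. This raises the question of how much bandwidth the level $\gamma$ requires. The cloud knows only part of the disturbance, and the vehicle has measurements of its own, so an answer must account for both.

For stabilization alone, the least rate is the sum of the logarithms of the moduli of the unstable eigenvalues [2, 3]. For Gaussian noise and mean-square cost, the trade-off between rate and performance has been studied through directed information [4, 5, 6], including side information and partially informed encoders [7, 8].

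Less is known about disturbance attenuation. Martins, Dahleh and Doyle [9] bound the Bode integral when a stochastic disturbance is previewed through a channel of finite capacity. Logarithmic quantizers [10] lead to $H_\infty$ designs through sector bounds [11], but these results concern the density of static quantizers and give no rate bound for general codes. Malik, Kostina and Hassibi [12] recently defined an $H_\infty$ rate-cost function and studied it under initial state uncertainty. We know of no exact $H_\infty$ rate for general plants with persistent disturbances.

We obtain this rate for $N$ identical vehicles served together, as $N\to\infty$, with an unrestricted uplink and a round trip shorter than one sample. It is

$$
R(\gamma)=\inf\ \frac12\log\frac{\det(W-X)\,\det(V-W_-)}{\det(W_--X)\,\det(V-W)} .
$$

Here $X$ is a storage matrix for the control problem and is zero for filtering. The matrix $V$ describes what the cloud knows, and $W_-$ and $W$ describe what the vehicle knows before and after a message. We also prove upper and lower bounds for each finite $N$.

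The lower bound converts the Lagrange multipliers of a matrix program into a disturbance that defeats every scheme of smaller rate, linear or not. Its entropy estimates follow the Gaussian theory [5, 6, 7]. The reduction that precedes them adapts the cost-to-come method of dynamic games [13]. The design uses the elimination approach to $H_\infty$ synthesis [14] and a vector form of the logarithmic quantizer of [10].

Section 2 states the problem and three known lemmas. Section 3 gives the formula and proves the lower bound. Section 4 constructs the filters and the code. Section 5 contains closed-form examples, and Section 6 concludes.

## 2 Problem formulation

One vehicle is modeled by

$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+B_ww_t+d^x_t,\qquad x_0=0,\\
z_t&=Ex_t+D_uu_t+D_ww_t,\\
y_{t+1}&=Cx_t+Dw_t+d^y_t,\\
s_{t+1}&=C_sx_t+D_sw_t+d^s_t,
\end{aligned}\tag{1}
$$

where $x_t\in\mathbb R^n$ and the real matrices are arbitrary. The signal $z$ is to be kept small, $y$ is measured on board, and $s$ is available only to the cloud. Either measurement may be absent. The perturbation $d=(d^x,d^y,d^s)$ serves to express internal stability.

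For a sampled version of the quarter-car model in [1], $w$ collects the mapped road, the unmapped road and the sensor noise, and $s$ is the road record. Any fixed delay or preview of this record is represented by a shift register in $x$.

Filtering is a special case. To estimate $Ex$ for an uncontrolled plant, write the filter as $\check x_{t+1}=A\check x_t-u''_t$, $\hat z_t=E\check x_t+u'_t$, with freely chosen corrections $u=(u',u'')$. Subtract the known contribution of $\check x$ from the measurements. The error $x-\check x$ then obeys (1) with

$$
B=[0\ \ I],\qquad D_u=[-I\ \ 0],\qquad D_w=0. \tag{2}
$$

A fleet consists of $N$ copies of (1). Its signals are matrices with $N$ columns, $|\cdot|$ is the Frobenius norm, and $|x|_M^2=\operatorname{tr}x^{\mathsf T}Mx$. Logarithms are natural.

**Assumption 1.** At each $t\ge1$ the cloud sends the fleet a binary word $m_t$ from a prefix-free set. The word is a Borel function of $(y_1,s_1,\dots,y_t,s_t)$. The input $u_t$ is a Borel function of $\mathcal G_t=(y_1,m_1,\dots,y_t,m_t)$.

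We call these functions a *scheme*. They may be nonlinear and time varying, with unlimited memory. Let $\ell_t$ be the length of $m_t$ in nats, and put $\mathcal E=|x|^2+|u|^2+|w|^2+|d|^2$. For given $\gamma>0$ we require, for all $w$, $d$ and $T$,

$$
\sum_{t<T}\big(|z_t|^2+\theta\mathcal E_t\big)\le\sum_{t<T}\big(\gamma^2|w_t|^2+\theta^{-1}|d_t|^2\big)+\delta NT, \tag{3}
$$

$$
\sum_{t=1}^T\ell_t\le NRT+\delta\sum_{t<T}\big(|w_t|^2+|d_t|^2\big). \tag{4}
$$

The margin $\theta>0$ expresses the usual demands of stability and of a gain strictly below $\gamma$. The allowances $\delta$ are negligible when the disturbance power per vehicle lies well between $\delta$ and $1/\delta$. They are included because feedback with a finite alphabet cannot give an unstable plant a finite gain at all amplitudes [15].

A rate $R$ is *admissible* if there is $\theta>0$ such that, for every $\delta>0$, some $N$ and some scheme satisfy (3) and (4). The problem is to find the infimum $R(\gamma)$ of the admissible rates, with $\inf\emptyset=\infty$.

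We use three known results.

**Lemma 1** (least squares). *If $\Omega>0$ and $H$ is onto, then*
$$\min\{|\xi|^2_\Omega:H\xi=g\}=|g|^2_{(H\Omega^{-1}H^{\mathsf T})^{-1}}.$$

**Lemma 2** (Parrott [16]; see also [14]). *Let $\mathcal Q$ be a positive definite quadratic form, and let $F_1,F_2,O$ be matrices. Suppose that every $\xi\ne0$ satisfies $\min_v|F_1\xi+F_2v|^2<\mathcal Q(\xi)$, and also $|F_1\xi|^2<\mathcal Q(\xi)$ if $O\xi=0$. Then there is a matrix $K$ with $|F_1\xi+F_2KO\xi|^2<\mathcal Q(\xi)$ for all $\xi\neq0$.*

**Lemma 3** (Rogers [17]). *There is an absolute constant $c_0$ such that a ball of radius $g\ge1$ in $\mathbb R^N$ can be covered by at most $c_0N^{5/2}g^N$ unit balls.*

Rogers treats $N\ge9$. The volume bound $(3g)^N$ covers smaller $N$.

## 3 $H_\infty$ performance analysis

Write $x^+,y^+,s^+$ for the result of one step of (1). For symmetric $M,M'$ put

$$
q_{M,M'}=\gamma^2|w|^2-|z|^2+|x|^2_M-|x^+|^2_{M'} .
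$$

Symmetric $n\times n$ matrices $0<X<W_-\le W<V$ are called *feasible* if, for $d=0$ and every $(x,w)\neq0$,

$$
\begin{array}{lll}
\text{(C1)}& q_{X,X}>0&\text{for some }u\text{ depending on }(x,w),\\
\text{(C2)}& q_{W,X}>0&\text{if }u=0,\\
\text{(C3)}& q_{W,W_-}>0&\text{if }u=0,\ y^+=0,\\
\text{(C4)}& q_{V,V}>0&\text{if }u=0,\ y^+=0,\ s^+=0.
\end{array}
$$

Conditions (C2)–(C4) are LMIs, and (C1) is the usual full-information control condition. Let $\Phi(\gamma)$ be the infimum over feasible matrices of

$$
\varphi=\frac12\log\frac{\det(W-X)\,\det(V-W_-)}{\det(W_--X)\,\det(V-W)}. \tag{5}
$$

**Theorem 1.** *Under Assumption 1, $R(\gamma)=\Phi(\gamma)$ for every plant (1) and every $\gamma>0$.*

The inequality $R(\gamma)\le\Phi(\gamma)$ is proved in Section 4. The reverse inequality follows from the next theorem by letting $\delta\to0$.

**Theorem 2.** *If a scheme for any $N\ge1$ satisfies (3) and (4) with $0<\delta\le\theta/8$, then feasible matrices exist and $\Phi(\gamma)\le R+\delta/2$.*

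Both halves use the change of variables

$$
\begin{gathered}
Y=W-X,\qquad Y_-=W_--X,\qquad Y_c=V-X,\\
G^{-1}=Y^{-1}-Y_c^{-1},\qquad G_-^{-1}=Y_-^{-1}-Y_c^{-1}.
\end{gathered}\tag{6}
$$

For fixed $X<V$, this is a bijection between the pairs $X<W_-\le W<V$ and the pairs $0<G_-\le G$. Since $G^{-1}=Y^{-1}(V-W)Y_c^{-1}$, and likewise for $G_-$, we have

$$
\varphi=\tfrac12\log(\det G/\det G_-). \tag{7}
$$

Lemma 1 gives

$$
\min_p\big(|x-p|^2_{Y_c}+|p-\hat x|^2_G\big)=|x-\hat x|^2_Y, \tag{8}
$$

and the same identity holds with $G_-,Y_-$.

We first treat a regular system whose encoder knows the whole disturbance.

**Lemma 4.** *Consider $N$ copies of*

$$
p_{t+1}=\mathsf Ap_t+\mathsf B\eta_t+f_t,\qquad y_{t+1}=\mathsf Cp_t+\mathsf D\eta_t+f'_t,\qquad p_0=0,
$$

*where $\begin{bmatrix}\mathsf B\\ \mathsf D\end{bmatrix}$ has full row rank and $n_\eta$ columns. Let the prefix-free word $m_t$ be a Borel function of $\eta_0,\dots,\eta_{t-1}$, and let $f_t,f'_t,f''_t$ be Borel functions of $\mathcal G_t$. Suppose that $\mathsf E$ is injective, $c_1>0$, and for all $\eta$ and $T$,*

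$$
2\sum_{t=1}^T\ell_t+\sum_{t<T}\big(|\mathsf Ep_t+f''_t|^2-|\eta_t|^2\big)+c_1|p_T|^2\le N\rho T+c_2. \tag{9}
$$

*Then for every $\varepsilon>0$ there are $0<G_-\le G$ and $L$ with $\log(\det G/\det G_-)\le\rho+\varepsilon n_\eta$ and*

$$
\Delta:=\begin{bmatrix}G-\mathsf E^{\mathsf T}\mathsf E&0\\0&I\end{bmatrix}-M^{\mathsf T}G_-M\ge0,\qquad M=[\mathsf A-L\mathsf C\ \ \ \mathsf B-L\mathsf D]. \tag{10}
$$

*Proof.* **Step 1: a minimizer.** Put $\psi=\log(\det G/\det G_-)$. Minimize $\psi-\varepsilon\log\det\Delta_{22}$ subject to $0<G_-\le G$, $\Delta\ge0$ and $\Delta_{22}>0$. These constraints hold for $L=0$, large $G$ and small $G_-$. Both terms of the objective are nonnegative, since $\Delta_{22}\le I$.

On the set where the objective is at most $b$, we have $\mathsf E^{\mathsf T}\mathsf E\le G\le e^bG_-$ and $\det\Delta_{22}\ge e^{-b/\varepsilon}$. The rank assumption and $\Delta_{22}\ge0$ give, for a constant $\mu>0$,

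$$
\mu(I+LL^{\mathsf T})\le(\mathsf B-L\mathsf D)(\mathsf B-L\mathsf D)^{\mathsf T}\le G_-^{-1}.
$$

This set is therefore compact, and a minimizer exists. We fix one.

**Step 2: multipliers.** Linearize $\Delta$ and $G-G_-$ in the variables $(G,G_-,L)$, and take a unit step in the direction $(G,-G_-,0)$. The results are $\operatorname{diag}(2G-\mathsf E^{\mathsf T}\mathsf E,I)$ and $2G$, both positive definite. Thus Robinson's constraint qualification holds, and Lagrange multipliers exist [18, Ch. 3]. They satisfy

$$Z_0\ge0,\qquad\Lambda\ge0,\qquad\Delta Z_0=0,\qquad(G-G_-)\Lambda=0.$$

Put

$$
\Sigma_\nu=\varepsilon\Delta_{22}^{-1},\qquad Z=Z_0+\operatorname{diag}(0,\Sigma_\nu),\qquad \Pi=Z_{11},\qquad\Pi_-=MZM^{\mathsf T}.
$$

Stationarity in $G$, $G_-$ and $L$ reads

$$
\Pi=G^{-1}-\Lambda,\qquad \Pi_-=G_-^{-1}-\Lambda,\qquad MZ[\mathsf C\ \ \mathsf D]^{\mathsf T}=0. \tag{11}
$$

We have $\Pi_->0$, because $\mathsf B-L\mathsf D$ is onto. Since $G\Lambda=G_-\Lambda$,

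$$
\Psi:=G\Pi=I-G\Lambda=G_-\Pi_- .
$$

Hence $\Pi>0$ and $\log(\det\Pi_-/\det\Pi)=\psi$. Moreover $\Psi(G-G_-)=G-G_-$, so that $\Pi^{-1}-\Pi_-^{-1}=\Psi^{-1}(G-G_-)=G-G_-$. Together with $\Pi\le G^{-1}$, this gives

$$
\Gamma:=\Pi^{-1}-G=\Pi_-^{-1}-G_-\ge0,\qquad \Gamma\Pi=I-\Psi=\Gamma\Pi_-. \tag{12}
$$

Let $K=-\Delta_{22}^{-1}\Delta_{21}$, $J=\begin{bmatrix}I\\K\end{bmatrix}$ and $\bar A=MJ$. The kernel of $\Delta$ lies in the range of $J$, so $Z_0=J\Pi J^{\mathsf T}$. As $\Pi>0$, it follows that $\Delta J=0$. Expanding $J^{\mathsf T}\Delta J=0$ and $\operatorname{tr}\Delta Z=\varepsilon n_\eta$ yields

$$
Q:=K^{\mathsf T}K-\mathsf E^{\mathsf T}\mathsf E=\bar A^{\mathsf T}G_-\bar A-G,\qquad \operatorname{tr}Q\Pi+\operatorname{tr}\Sigma_\nu=\varepsilon n_\eta. \tag{13}
$$

**Step 3: the disturbance.** Define recursively

$$
\tilde p_t=p_t-\mathbb E[p_t\mid\mathcal G_t],\qquad \eta_t=K\tilde p_t+\nu_t,
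$$

where all columns of all $\nu_t$ are independent $\mathcal N(0,\Sigma_\nu)$ vectors. By (9) and induction, $p_t$ and $\eta_t$ are square integrable and $\mathbb E\ell_t<\infty$.

Put $\Pi_t=N^{-1}\mathbb E\,\tilde p_t\tilde p_t^{\mathsf T}$. The conditional mean minimizes the mean-square error, so (13) gives

$$
\mathbb E\big(|\mathsf Ep_t+f_t''|^2-|\eta_t|^2\big)\ge-N\big[\varepsilon n_\eta+\operatorname{tr}Q(\Pi_t-\Pi)\big]. \tag{14}
$$

The variable $p_{t+1}-M(\tilde p_t,\eta_t)$ is a function of $(\mathcal G_t,y_{t+1})$. Therefore

$$
\Pi_{t+1}\le\Pi_-+\bar A(\Pi_t-\Pi)\bar A^{\mathsf T}. \tag{15}
$$

**Step 4: entropy.** Let $h$ denote differential entropy, and put $h_t=h(p_t\mid\mathcal G_t)$ for $t\ge1$. The expected length of a prefix-free word is at least its entropy, and hence at least the information it carries. Thus

$$
\mathbb E\ell_{t+1}\ge h(p_{t+1}\mid\mathcal G_t,y_{t+1})-h_{t+1}. \tag{16}
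$$

Given $(p_t,\mathcal G_t)$, the pair $(p_{t+1},y_{t+1})$ is Gaussian with a fixed nonsingular covariance. With (16) and the moment bounds, this shows that all entropies used here are finite. For $t\ge1$ the chain rule gives

$$
\begin{aligned}
h(p_{t+1}\mid\mathcal G_t,y_{t+1})-h_t={}&h(p_{t+1},y_{t+1}\mid p_t,\mathcal G_t)-h(y_{t+1}\mid\mathcal G_t)\\
&-h(p_t\mid p_{t+1},y_{t+1},\mathcal G_t).
\end{aligned}\tag{17}
$$

The first term on the right is constant. In the other two, center all variables at their means given $\mathcal G_t$. Bound each of these two entropies above by the corresponding cross-entropy under the reference model in which the columns of $(\tilde p_t,\eta_t)$ are independent $\mathcal N(0,Z)$ vectors.

These cross-entropies are affine in the average second moment of the columns of $(\tilde p_t,\eta_t)$, which is $J\Pi_tJ^{\mathsf T}+\operatorname{diag}(0,\Sigma_\nu)$. Hence twice the left side of (17) is at least $N\beta(\Pi_t)$, for a fixed affine function $\beta$.

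To identify $\beta$, apply the same bound with trivial $\mathcal G_t$ and a single Gaussian column $\tilde p_t$ of covariance $\Pi'>0$. This gives

$$
\beta(\Pi')\le\log\det\big(\Pi_-+\bar A(\Pi'-\Pi)\bar A^{\mathsf T}\big)-\log\det\Pi'.
$$

Equality holds at $\Pi'=\Pi$. Indeed, the reference model is then exact, and $M(\tilde p_t,\eta_t)$ is independent of $y_{t+1}$ by (11). So $\beta$ is the tangent of the right side at $\Pi$. By (12) and (13), its gradient is

$$
\bar A^{\mathsf T}\Pi_-^{-1}\bar A-\Pi^{-1}=Q+\bar A^{\mathsf T}\Gamma\bar A-\Gamma .
$$

Using (15) and (12), we obtain

$$
\beta(\Pi_t)\ge\psi+\operatorname{tr}Q(\Pi_t-\Pi)+\operatorname{tr}\Gamma(\Pi_{t+1}-\Pi_t).
$$

When this is combined with (14) and (16), the terms in $Q$ cancel:

$$
\mathbb E\big(2\ell_{t+1}+|\mathsf Ep_t+f''_t|^2-|\eta_t|^2\big)\ge N(\psi-\varepsilon n_\eta)+2(h_t-h_{t+1})+N\operatorname{tr}\Gamma(\Pi_{t+1}-\Pi_t).
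$$

Sum over $1\le t<T$. We have $\operatorname{tr}\Gamma\Pi_T\ge0$, and comparison with a Gaussian density gives $2h_T\le c_1\mathbb E|p_T|^2+nN\log(2\pi/c_1)$. The expectation of the left side of (9) is therefore at least $NT(\psi-\varepsilon n_\eta)-O(1)$. Letting $T\to\infty$ gives $\psi\le\rho+\varepsilon n_\eta$. ∎

*Proof of Theorem 2.* Write $\omega=(w,d)$ and

$$
q^\lambda_{M,M'}=q_{M,M'}+\theta^{-1}|d|^2-\lambda\theta\mathcal E,\qquad \sigma^\lambda=q^\lambda_{0,0}.
$$

These forms decrease with $\lambda$, and (3) says that $\sum_{t<T}\sigma^1_t\ge-\delta NT$.

**Step 1: a consequence of (3).** Call $X\ge0$ *enforceable in $k$ steps* if, from any state $x$ and against any inputs, the disturbance can make the sum of $\sigma^{1/4}$ over the next $k$ steps at most $-|x|_X^2$. Here $\omega_t$ may depend on $u_t$, since a scheme fixes $u_t$ before $\omega_t$ acts.

Call a trajectory of (1) *silent up to $j$* if $x_0=0$, $u\equiv0$, and $y_t=s_t=0$ for $1\le t\le j$. We claim that, for enforceable $X$, every such trajectory satisfies

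$$
\sum_{t=0}^{j}\sigma^1_t\ge|x_{j+1}|^2_X. \tag{18}
$$

Let $u^\circ_0,\dots,u^\circ_j$ be the inputs that the scheme produces from zero measurements. Take $d^x_t=-Bu^\circ_t$ and all other disturbances zero. This gives a closed-loop *reference trajectory* with zero states and measurements.

Add $b$ times the silent trajectory to its first column. The measurements up to time $j$ remain zero, so the sum is again a closed-loop trajectory. Enforce $X$ from time $j+1$, apply (3), divide by $b^2$ and let $b\to\infty$. This proves (18).

**Step 2: the matrix $X$.** Put $X_0=0$, and suppose that $X_k$ is enforceable in $k$ steps. By (18) with $j=0$, the form $q^{1/4}_{0,X_k}$ is strictly convex in $\omega$, and $X_k\le\theta^{-1}I$. Its minimum over $\omega$ is at most its value at $\omega=0$, and hence at most $-\frac\theta4(|x|^2+|u|^2)$. We may therefore define $X_{k+1}>0$ by

$$
-|x|^2_{X_{k+1}}=\max_u\min_\omega q^{1/4}_{0,X_k}.
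$$

This matrix is enforceable in $k+1$ steps. The recursion is monotone, so $X_k$ increases to a limit.

Fix $k\ge1$ with $X_{k+1}-X_k<\frac\theta4I$, and set $X=X_k$. The maximizing $u$ gives $q^{1/4}_{X_{k+1},X}\ge0$ for all $\omega$, which implies (C1). Since $X\le X_{k+1}$, we also have

$$
\min_\omega q^{1/2}_{X,X}\le-\tfrac\theta4|x|^2\qquad\text{for all }x,u. \tag{19}
$$

**Step 3: the matrix $V$.** For $j\ge1$, let $|x|^2_{V_j}$ be the minimum of $\sum_{t<j}\sigma_t^{1/4}$ over trajectories that are silent up to $j$ and have $x_j=x$. Every $x$ can be reached in this way by using $d^x$. By (18), the sum is at least $|x|_X^2+\frac{3\theta}4\sum_{t<j}\mathcal E_t$. So the minimum exists and defines a quadratic form with $V_j>X$.

Prepending a zero step shows that $V_{j+1}\le V_j$, so the sequence converges. Dynamic programming gives, for each fixed $x^+$,

$$
\min\big\{q^{1/4}_{V_j,V_{j+1}}:\ u=0,\ y^+=0,\ s^+=0\big\}=0. \tag{20}
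$$

Fix $j$ so large that $|Ax+B_ww|^2_{V_j-V_{j+1}}<\frac\theta4(|x|^2+|w|^2)$ for all $(x,w)\ne0$, and set $V=V_j$. Then (20) implies (C4).

Add the minimizing trajectory for $x$ to the reference trajectory. The margin $\sigma^{1/4}-\sigma^{1/2}=\frac\theta4\mathcal E$ absorbs the cross terms. Thus the closed loop can be steered to any $x_j=x$, with zero measurements, so that

$$
\sum_{t<j}\sigma^{1/2}_t\le|x|_V^2+c_3, \tag{21}
$$

where $c_3$ does not depend on $x$.

**Step 4: a reduced system.** Put $\xi=(x,\omega)$ and $Y_c=V-X$. For $u=0$ write

$$(x^+,y^+,s^+)=H\xi,\qquad q^{1/2}_{V,X}=|\xi|^2_\Omega.$$

The matrix $H$ is onto because of $d$. Applying (18) to a minimizing silent trajectory followed by an arbitrary step gives $q^1_{V,X}\ge0$ for $u=0$. Hence $\Omega>0$.

By (20) and $V_{j+1}\le V$, the minimum of $|\xi|_\Omega^2$ subject to $H\xi=(x^+,0,0)$ is less than $|x^+|^2_{Y_c}$ whenever $x^+\neq0$. Lemma 1 and a Schur complement show that

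$$
\Sigma:=H\Omega^{-1}H^{\mathsf T}-\operatorname{diag}(Y_c^{-1},0,0)>0 .
$$

Two applications of Lemma 1 now give, for every $g$,

$$
\min\{|\xi|^2_\Omega:H\xi=g\}=\min\{|b|^2_{Y_c}+|\eta|^2:(b,0,0)+\Sigma^{1/2}\eta=g\}. \tag{22}
$$

For arbitrary $p$ and $u$, complete the square in $\xi$:

$$
q^{1/2}_{X,X}+|x-p|^2_{Y_c}=|\xi-\xi_*(p,u)|_\Omega^2-|\mathsf Ep+\mathsf Fu|^2, \tag{23}
$$

where $\xi_*$ is linear. To justify the last term, note that the minimum over $\xi$ is a quadratic form in $(p,u)$. Taking $x=p$ in (19) bounds it above by $-\frac\theta4|p|^2$. It is therefore minus a square, and $\mathsf E$ is injective.

Define the reduced system, with disturbance $\eta$, by

$$
(p^+,y^+,s^+)=H\xi_*(p,u)+(Bu,0,0)+\Sigma^{1/2}\eta. \tag{24}
$$

Take one step of (24) and any $x^+$, and use (22) with $b=x^+-p^+$. By (23), there is $\xi=(x,\omega)$ for which the plant (1), with the same $u$, produces $(x^+,y^+,s^+)$ and

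$$
q^{1/2}_{X,X}+|x-p|^2_{Y_c}-|x^+-p^+|^2_{Y_c}\le|\eta|^2-|\mathsf Ep+\mathsf Fu|^2. \tag{25}
$$

**Step 5: the scheme on the reduced system.** Feed the scheme $j$ zero measurements. Then connect it to (24) for $T$ steps, starting from $p_j=0$, with an arbitrary sequence $\eta$.

We construct a trajectory of (1) with the same measurements. Set $x_{j+T}=p_{j+T}$ and use (25) backwards to time $j$. Reach the resulting $x_j$ as in (21). From time $j+T$, enforce $X$ for $k$ steps. The scheme sees the same measurements in both experiments up to time $j+T$, so it produces the same words and inputs. The constructed trajectory is therefore a closed-loop trajectory of (1).

The inequalities telescope to

$$
\sum_{t<j+T+k}\sigma^{1/2}_t\le c_3+\sum_{t=j}^{j+T-1}\big(|\eta_t|^2-|\mathsf Ep_t+\mathsf Fu_t|^2\big).
$$

By (3), the left side is at least $\frac\theta2\sum\mathcal E_t-\delta N(j+T+k)$. By (4) and $\delta\le\theta/8$,

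$$2\sum\ell_t\le2NR(j+T+k)+\tfrac\theta4\sum\mathcal E_t.$$

Finally, $\sum\mathcal E_t\ge|p_{j+T}|^2$. After a time shift, these bounds give (9) with $c_1=\theta/4$ and $\rho=2R+\delta$.

The first two block rows of $\Sigma^{1/2}$ have full row rank. Lemma 4 therefore supplies $G,G_-,L$ satisfying (10) and

$$
\tfrac12\log(\det G/\det G_-)\le R+\delta/2+\varepsilon n_\eta/2. \tag{26}
$$

**Step 6: return to the plant.** Define $W$ and $W_-$ by (6). Fix $\xi$, with $u=0$. Let $p$ attain the minimum in (8) for $\hat x=0$. Let $(b,\eta)$ attain the minimum in (22) for $g=H(\xi-\xi_*(p,0))$. Then (24) produces $p^+=x^+-b$ and the same $y^+$ as the plant. Using (23), (22), (10) and (8) in turn,

$$
\begin{aligned}
q^{1/2}_{W,X}&=|\xi-\xi_*(p,0)|^2_\Omega+|p|_G^2-|\mathsf Ep|^2\\
&\ge|b|^2_{Y_c}+|\eta|^2+|p|^2_G-|\mathsf Ep|^2\\
&\ge|x^+-p^+|^2_{Y_c}+|p^+-Ly^+|^2_{G_-}\\
&\ge|x^+-Ly^+|^2_{Y_-}.
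\end{aligned}
$$

For $d=0$ we have $q=q^{1/2}+\frac\theta2\mathcal E$, so (C2) and (C3) hold. The four matrices are feasible. By (7) and (26), letting $\varepsilon\to0$ completes the proof. ∎

## 4 Filter and controller design

The vehicle keeps an estimate $\hat x$ and the cloud keeps an estimate $p$, both initially zero. They are updated by

$$
\begin{aligned}
u_t&=K_1\hat x_t,&\qquad \bar x_{t+1}&=K_2(\hat x_t,y_{t+1}),\\
p_{t+1}&=K_3(\hat x_t,p_t,y_{t+1},s_{t+1}),&\hat x_{t+1}&=\bar x_{t+1}+U^{-1}\hat a_{t+1}.
\end{aligned}\tag{27}
$$

Here $K_1,K_2,K_3,U$ are constant matrices acting on each vehicle separately. The message $\hat a_t$ is a quantized version of $a_t=U(p_t-\bar x_t)$. The cloud can compute every signal in (27).

**Theorem 3.** *Let $X,W_-,W,V$ be feasible, with value $\varphi$. There are $\theta>0$, $\kappa\ge e$ and matrices $K_1,K_2,K_3,U$ with the following property. For every $N\ge1$ and $0<\delta\le1$, a scheme of the form (27) satisfies (3) and (4) with*

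$$
R=\varphi+\frac nN\Big(c\log(N+1)+2\log\log\frac\kappa\delta\Big), \tag{28}
$$

*where $c$ is an absolute constant.*

*Proof.* **Step 1: the gains.** Take $d=0$, use the notation (6), and apply Lemma 2 three times.

First, take the form $\gamma^2|w|^2+|x|_X^2+|x-\hat x|^2_Y$ in $(x,w,\hat x)$. The quantity to be bounded is $|z|^2+|x^+|_X^2$, the free variable is $u$, and the observed variable is $\hat x$. The hypotheses follow from (C1) and (C2). We obtain $u=K_1\hat x$ for which

$$
\mathcal Q_1=q_{X,X}+|x-\hat x|_Y^2
$$

is positive definite.

Second, bound $|x^+-\bar x^+|^2_{Y_-}$ by $\mathcal Q_1$, with free variable $\bar x^+$ and observed variables $(\hat x,y^+)$. The minimum over $\bar x^+$ is zero, and the other hypothesis is (C3). This gives $K_2$.

Third, take the form

$$
\mathcal Q_2=q_{X,X}+|x-p|^2_{Y_c}+|p-\hat x|^2_G
$$

in $(x,w,\hat x,p)$. By (8) we have $\mathcal Q_2\ge\mathcal Q_1$, and $\mathcal Q_2>0$ when only $p$ is nonzero. So $\mathcal Q_2$ is positive definite. Bound $|x^+-p^+|^2_{Y_c}+|p^+-\bar x^+|^2_{G_-}$ by $\mathcal Q_2$, with free variable $p^+$ and observed variables $(\hat x,p,y^+,s^+)$. The minimum over $p^+$ is $|x^+-\bar x^+|^2_{Y_-}$, which is below $\mathcal Q_2$ by the second application. The other hypothesis is (C4). This gives $K_3$.

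Choose $U$ such that $G_-=U^{\mathsf T}U$ and $G=U^{\mathsf T}\operatorname{diag}(g_i^2)U$. Then $g_i\ge1$, and $\sum_i\log g_i=\varphi$ by (7). Put

$$
S_t=|x_t|_X^2+|x_t-p_t|^2_{Y_c}+|p_t-\hat x_t|^2_G,\qquad
S^-_t=|x_t|_X^2+|x_t-p_t|^2_{Y_c}+|a_t|^2 .
$$

We have shown that the quadratic form $\gamma^2|w_t|^2-|z_t|^2+S_t-S^-_{t+1}$ in $(x,w,\hat x,p,d)$ is positive definite on the subspace $d=0$. Adding a large multiple of $|d|^2$ makes it positive definite everywhere. Hence, for some $\theta\in(0,1)$ independent of $N$ and $\delta$,

$$
\gamma^2|w_t|^2+\theta^{-1}|d_t|^2-|z_t|^2+S_t-S^-_{t+1}\ge\theta\big(\mathcal E_t+|a_{t+1}|^2+S_t\big). \tag{29}
$$

**Step 2: the quantizer.** Let $r_0^2=\delta N/n$ and $r_k=r_0(1+1/N)^k$. For the $i$th row $a^i\in\mathbb R^N$ of $a_t$, let $k\ge0$ be the least integer with $|a^i|\le r_k$.

By Lemma 3, the ball of radius $r_k$ is covered by at most $ec_0N^{5/2}g_i^N$ balls of radius $r_k/(g_i(1+1/N))$. Send $k$ and the index of the first center $\hat a^i$ whose ball contains $a^i$. Then $g_i|a^i-\hat a^i|\le\max(|a^i|,r_0)$, and therefore

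$$
S_t\le S_t^-+\delta N. \tag{30}
$$

Summing (29) and (30) proves (3). It also gives

$$
\sum_{t=1}^T|a_t|^2\le\kappa_1(\mathcal P+\delta)NT,\qquad \mathcal P=\frac1{NT}\sum_{t<T}\big(|w_t|^2+|d_t|^2\big), \tag{31}
$$

where $\kappa_1$ depends only on $\gamma$ and $\theta$.

**Step 3: the length.** Elias's code [19] represents $k$ by a prefix-free word of at most $2\log(k+1)+\log2$ nats. Since $\log(1+1/N)\ge1/(2N)$,

$$k+1\le3N\log(e+|a^i|^2/r_0^2).$$

The indices of the centers have fixed length, so the concatenated words are prefix-free. By (31) and the concavity of $v\mapsto\log\log(e+v)$,

$$
\frac1T\sum_{t=1}^T\ell_t\le N\varphi+c'n\log(N+1)+2n\log\log(e+\kappa_1+\kappa_1\mathcal P/\delta),
$$

where $c'$ is absolute.

The last term minus $\delta\mathcal P$ decreases for $\mathcal P\ge2n/\delta$. With $\kappa=e+\kappa_1+2n\kappa_1$, that term is thus at most

$$\delta\mathcal P+2n\log2+2n\log\log(\kappa/\delta).$$

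This proves (4) with the rate (28). ∎

Letting $N\to\infty$ in (28) shows that every $R>\Phi(\gamma)$ is admissible. This completes the proof of Theorem 1. For $N=1$, Theorems 2 and 3 determine the rate up to an additive term of order $n\log\log(1/\delta)$ as $\delta\to0$.

**Corollary 1.** *For the filtering problem (2), $R(\gamma)$ is the infimum of (5) with $X=0$, taken over $0<W_-\le W<V$ satisfying $W>E^{\mathsf T}E$, (C3) and (C4).*

*Proof.* The input can cancel both $z$ and $x^+$, so (C1) holds for every $X>0$. The identity

$$
e^{2\varphi}=\det\big(I+(W_--X)^{-1}(W-W_-)\big)\,\det\big(I+(V-W)^{-1}(W-W_-)\big)
$$

shows that $\varphi$ is nondecreasing in $X$ and nonincreasing in $V$. Condition (C2) holds for all small $X$ exactly when $W>E^{\mathsf T}E$, and it implies this inequality for any $X>0$. Let $X\downarrow0$. ∎

*Remark.* To implement the design, choose feasible matrices, form (6), and solve the three inequalities of Step 1 in order. Each is an LMI in the corresponding gain. The objective (5) is not convex, and we make no claim about the complexity of minimizing it.

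If $|w_t|^2+|d_t|^2$ is bounded, then (29) and (30) keep $S_t$ and $a_t$ bounded, so a finite alphabet suffices. A time-varying round-trip delay of at most $\tau_M$ samples can be accommodated by delaying $y$ and $s$ by $\tau_M$ in the model and buffering the messages. Optimality is not claimed for that arrangement.

## 5 Examples

We evaluate the formula in three scalar cases, writing $\log^+=\max(\log,0)$.

**A partly mapped road.** Let $x^+=ax+r+\alpha v$, with $w=(r,v)$ and $\alpha>0$. The cloud knows the road, $s^+=r$, but not the unmapped part $v$. There is no on-board sensor, and $x$ is to be estimated.

Put $P=1/W$, $P_-=1/W_-$ and $P_c=1/V$. Corollary 1 asks for the infimum of $\frac12\log\frac{P_--P_c}{P-P_c}$ subject to $0<P_c<P<1$, $P\le P_-$ and

$$
P_->\frac{a^2P}{1-P}+\frac{1+\alpha^2}{\gamma^2},\qquad P_c>\frac{a^2P_c}{1-P_c}+\frac{\alpha^2}{\gamma^2}.
$$

The last inequality is solvable exactly when $|a|+\alpha/\gamma<1$. Otherwise no rate suffices.

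In the solvable case, let $P_*$ be the least root in $(0,1)$ of the corresponding equation. Put $\mu=1-P_*$ and $b=P-P_*$. As $P_c\downarrow P_*$, the first inequality becomes

$$
\frac{P_--P_*}{P-P_*}>\frac{a^2}{\mu(\mu-b)}+\frac1{\gamma^2b}.
$$

Minimizing over $0<b<\mu$ gives

$$
R(\gamma)=\log^+\Big(\frac{|a|}{\mu}+\frac1{\gamma\sqrt\mu}\Big).
$$

The unmapped disturbance is never transmitted, yet it raises the rate through $\mu<1$.

**An on-board sensor.** Let $x^+=r$, $y^+=br+v$ and $s^+=r$, and again estimate $x$. The constraints are $W>1$, $W_-\le W$ and $W_-<\gamma^2(1+b^2)$, and $V$ may be arbitrarily large. Hence

$$
R(\gamma)=\log^+(\gamma_0/\gamma),\qquad\gamma_0=(1+b^2)^{-1/2}.
$$

Here $\gamma_0$ is the optimal on-board level, and each bit per vehicle and sample halves it.

**Control over the link.** Let $x^+=ax+u+w$, $z=x$ and $s^+=ax+w$, with no on-board sensor and $\gamma>1$. Condition (C1) is $X>1$, and $V$ may be arbitrarily large. Condition (C3) is $1/W_->a^2/(W-1)+\gamma^{-2}$, and it implies (C2).

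Let $X\downarrow1$ and put $b=(W-1)(1-\gamma^{-2})-a^2$. The constraint $W_->1$ requires $b>0$, and (C3) becomes

$$
\frac{W-1}{W_--1}>\frac{(b+a^2)(a^2+b\gamma^{-2})}{b\,(1-\gamma^{-2})^2}.
$$

Minimizing over $b>0$ gives

$$
R(\gamma)=\log^+\frac{|a|\gamma}{\gamma-1}.
$$

As $\gamma\to\infty$, this tends to the stabilization rate $\log^+|a|$ of [2, 3].

## 6 Conclusions

For a large fleet of discrete-time linear plants whose measurements reach the cloud without delay, the least downlink rate per vehicle for an $H_\infty$ level is the infimum of (5) subject to (C1)–(C4). The result covers filtering and control, delayed or previewed road data, and disturbances unknown to both parties. A linear filter on board, a linear filter in the cloud and a memoryless quantizer approach this rate, and no deterministic causal scheme does better. Two questions remain open: the exact rate for a single vehicle, and the rate when the vehicle may act on measurements that the cloud has not yet received.
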